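# Separating Stochastic from Adversarial Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline algorithms for submodular maximization are routinely turned into stochastic bandit algorithms. Their adversarial versions have required extra structure in each problem. We prove that no efficient general conversion to the adversarial setting preserves the approximation ratio. For every integer $K\ge2$, we construct down-closed constraints on $n$ arms, given by a membership oracle, over which every nonnegative submodular function can be approximated within $\Omega(1/K)$ in polynomial time. The same ratio is attainable with stochastic full-bandit feedback when the reward is submodular only in expectation, provided that infeasible sets can be sampled for no reward. Against an oblivious adversary, even with full information, beating $3/K^2$ takes exponentially many rounds or queries. For polynomial budgets, the gap between the two ratios reaches $n^{1/4-o(1)}$. We also show that the gap disappears for every constraint when computation and membership queries are unlimited.

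## 1 Introduction

In a combinatorial multi-armed bandit, an agent repeatedly selects a subset of $n$ base arms and collects a reward for the subset as a whole. Under *full-bandit feedback*, it observes one noisy value of that subset and nothing else. Applications such as influence maximization and data summarization have diminishing returns, so their rewards are modeled as submodular. Exact maximization is then intractable. The agent is instead compared with a fraction $\alpha$ of the best fixed set, where $\alpha$ is the ratio of an offline algorithm.

Two settings have been studied. In the *adversarial setting*, the rewards form an arbitrary sequence of submodular functions. In the *stochastic setting*, each set has a fixed reward distribution. Fourati et al. (2023), who adapted double greedy to stochastic bandits, observed that the usual ordering of these settings cannot be taken for granted, because a stochastic reward needs only the following property.

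**Definition 1.** Write $f(e\mid A)=f(A\cup\{e\})-f(A)$. A set function $f$ is *submodular* if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. A random set function is *submodular in expectation* if its mean is submodular.

For the standard problems, the two settings have the same optimal ratio. It is $1/2$ without constraints (Roughgarden and Wang, 2018; Fourati et al., 2023), and $1-1/e$ for monotone rewards over a matroid (Wan and Zhang, 2026). For linear rewards, every offline ratio transfers efficiently to the adversarial setting (Kakade et al., 2009).

These results suggest a general principle: if all submodular functions can be approximated within $\alpha$ over a constraint, then an efficient agent can attain $\alpha$ against an adversary. We show that this principle is false.

**Contributions:**

**i.** We construct a class of down-closed constraints and propose Witness Search Learning (WSL) for it. WSL runs in polynomial time and has $\alpha$-regret $\tilde{\mathcal O}(n^3T^{2/3})$ at $\alpha=1/(2^{11}K)$. This holds for every reward that is submodular in expectation, monotone or not (Theorem 1).

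**ii.** On the same class, we prove that an agent with bounded access to the membership oracle cannot beat $3/K^2$ against an oblivious adversary (Theorem 2). The bound is unconditional, allows full information, and uses only scaled matroid rank functions. Thus no efficient black-box reduction turns offline ratio $\alpha$ into an adversarial ratio better than $\mathcal O(\alpha^2)$.

**iii.** We prove that every stochastic full-bandit guarantee transfers to the adversarial setting at the same ratio if the constraint is known and computation is unlimited (Theorem 3). The separation therefore comes from the cost of finding feasible sets.

**Related Work:** Nie et al. (2023) convert any noise-robust offline algorithm into a stochastic bandit algorithm. The known adversarial conversions need more structure. Niazadeh et al. (2023) require a greedy algorithm whose steps satisfy an approachability condition. Pedramfar and Aggarwal (2024) require a linearization. Quinn and Aggarwal (2026) require one that can be estimated from feasible plays, and they construct such linearizations for many constraints. Theorem 2 shows that some hypothesis beyond the offline guarantee is necessary.

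Oki and Sakaue (2024) separate the two settings for M$^\natural$-concave rewards. That class is not closed under sums, and their hardness comes from optimizing the sum in hindsight. In our construction, the hindsight problem can be approximated within $\alpha$ efficiently.

Hazan and Koren (2016) show that optimization oracles do not give efficient online learning for general losses. Blum (1994) and Bun (2020) separate online learning from batch and private learning through sequences whose later terms are hard to predict. We borrow that sequence structure. The new difficulty is that our offline algorithm must handle *every* submodular function, including functions that carry no planted hint and functions invented by the online agent. We use submodularity to force a hint out of any function on which the algorithm would otherwise fail.

Our adversary uses the matroids of Balcan and Harvey (2018). Theorem 3 extends the convexity principle of Foster et al. (2022) to approximate regret, using a posterior update in the style of Xu and Zeevi (2023).

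## 2 Problem Statement

Let $\Omega$ be a set of $n$ arms, and let $\mathcal I\subseteq2^\Omega$ be a down-closed family of feasible sets. The agent accesses $\mathcal I$ through membership queries.

At time $t$, the agent plays $S_t\subseteq\Omega$ against a submodular function $f_t:2^\Omega\to[0,1]$. It is credited $u_{f_t}(S_t)$, where
$$u_f(S)=f(S)\,\mathbf 1\{S\in\mathcal I\}.$$
Under full-bandit feedback, it observes a number in $[0,1]$ with conditional mean $f_t(S_t)$. An infeasible set can therefore be sampled, but it earns nothing. This is the responsive model of Zhang et al. (2019), the bandit analogue of the usual value oracle. Under full information, the agent sees all of $f_t$ after playing.

In the stochastic setting, $f_t=f$ for all $t$, and observations are independent with a fixed distribution for each set. In the adversarial setting, $f_1,\dots,f_T$ are fixed before play. The expected $\alpha$-regret is
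$$\mathcal R_\alpha(T)=\alpha\max_{A\in\mathcal I}\sum_{t=1}^Tf_t(A)-\mathbb E\sum_{t=1}^Tu_{f_t}(S_t).$$

A nonnegative submodular function $g$ satisfies $g(A\cup B)\le g(A)+g(B)$. We also use three published facts about such functions.

- **(F1)** A uniformly random subset of $P$ has expected value at least $\frac14\max_{A\subseteq P}g(A)$ (Feige et al., 2011).
- **(F2)** If a random set $R$ contains each arm with probability at most $p$, not necessarily independently, then $\mathbb E\,g(A\cup R)\ge(1-p)g(A)$ for every $A$ (Buchbinder et al., 2014).
- **(F3)** Random Greedy with budget $k$ makes $\mathcal O(nk)$ value queries. It returns a set of size at most $k$ with expected value at least $e^{-1}\max_{|A|\le k}g(A)$ (Buchbinder et al., 2014).

Throughout, $x^+=\max(x,0)$ and $w(A)=\sum_{e\in A}w_e$. The *threshold sets* of a nonnegative vector $w$ are the sets $\{e:w_e>\theta\}$ for $\theta\ge0$.

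## 3 Proposed Constraints and WSL Algorithm

Fix integers $K\ge2$ and $\lambda$ with $\Lambda:=2^\lambda\ge4K^2$. Put
$$s=100\lambda,\qquad b=Ks,\qquad m=16K^3,\qquad L=2\Lambda^2,\qquad M=\Lambda^5.$$
Let $N=[b]\times\mathbb Z_m$, viewed as $b$ rows of $m$ arms. A *transversal* contains one arm from each row, and we identify it with a vector in $\mathbb Z_m^b$. Let $H=[M]\times(\mathbb Z_m\setminus\{0\})^b$, and call its elements *handles*.

An *instance* consists of:

- a transversal $B_{\ell,j}$, called a *block*, for each *level* $\ell\in[L]$ and index $j\in[M]$;
- a bijection $\sigma_\ell:H\to H$ for each level;
- a *secret set* $X\subseteq N$.

A subset of $N$ is feasible if it has at most $s$ arms, lies in a block, or lies in $X$.

When $\sigma_\ell(h)=(j,\Delta)$, define
$$B(\ell,h)=B_{\ell,j},\qquad P(\ell,h)=B_{\ell,j}\cup(B_{\ell,j}+\Delta).$$
The *probe* $P(\ell,h)$ has two arms in each row, exactly one of which belongs to the block. A set $U\subseteq P(\ell,h)$ is a *witness* for $(\ell,h)$ if
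$$|U\cap B(\ell,h)|<\frac{|U|-s}{4}. \tag{1}$$

An instance answers three kinds of *calls*.

- **Probe**$(\ell,h)$ returns $P(\ell,h)$.
- **Open**$(\ell,h,U,h')$, for $0\le\ell\le L$, succeeds if $\ell=0$ or $U$ is a witness for $(\ell,h)$. It then returns $B(\ell+1,h')$ if $\ell<L$, and $X$ if $\ell=L$. Otherwise it fails.
- **Reveal**$(U)$, for $U\subseteq N$, returns $X$ if $|U\cap X|>s+2K|U|/m$. Otherwise it fails.

These calls can be built into the constraint itself. An answer takes $|N|+1$ bits. A call, together with a position in its answer, can be encoded as a string $x\in\{0,1\}^\kappa$ with $\kappa=2|N|$.

Add a disjoint set of arms $Z=[\kappa]\times\{0,1\}$. Declare all subsets of $Z$ with fewer than $\kappa$ arms feasible. Declare $\{(i,x_i):i\in[\kappa]\}$ feasible exactly when $x$ encodes an answer bit equal to one. No other set meeting $Z$ is feasible.

This defines a down-closed family $\mathcal I$ on $\Omega=N\cup Z$, with
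$$n=5|N|=8000\lambda K^4.$$
Each call costs $\mathcal O(n)$ membership queries. Let $\mathfrak C(K,\lambda)$ be the class of families obtained from all instances.

The construction has the following purpose. The offline algorithm would like to return a block, but the reward may give blocks a low value. To do so while valuing random transversals highly, the reward must treat the two halves of a probe differently. Its marginal gains then expose a witness, which opens the next level. Since probes are available at every level, binary search finds either a valuable block or the secret set. An online agent, however, must play before seeing the function that would supply the next useful witness.

Let $g$ be the function being maximized. A *trial* at level $\ell$ draws a uniform handle $h$ and a uniformly random subset $P'=\{e_1,\dots,e_k\}$ of $P(\ell,h)$, listed in a fixed order. It computes
$$w_{e_i}=g(e_i\mid\{e_1,\dots,e_{i-1}\})^+, \tag{2}$$
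with $w_e=0$ outside $P'$. It then uses Open to test whether each threshold set of $w$ is a witness for $(\ell,h)$. We write $A_w=\{e\in A:w_e>0\}$.

**Algorithm 1** Witness Search$(g)$

1. Run Random Greedy on $N$ with budget $s$, and on $Z$ with budget $\kappa-1$. Keep both outputs as candidates.
2. Draw a uniform transversal $R$ and set $a_e=g(e\mid R)^+$ for $e\in N$. Call Reveal on every threshold set of $a$.
3. Set $lo\leftarrow0$ and $hi\leftarrow L+1$. While $hi-lo>1$:
   - Run $b$ independent trials at level $\ell=\lfloor(lo+hi)/2\rfloor$.
   - If some trial finds a witness, set $lo\leftarrow\ell$. Otherwise set $hi\leftarrow\ell$.
4. If $lo=L$, use the witness at level $L$ to obtain $X$. Otherwise, for each trial $(h,w)$ at level $hi$, call Open at level $lo$ to obtain $B=B(hi,h)$, and keep $B_w$ as a candidate.
5. If $X$ was obtained in Step 2 or Step 4, keep a uniformly random subset of $X$ as a candidate.
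6. Return the candidate with the largest value of $g$.

Every candidate is feasible. Step 3 tests at most $2\lambda+2$ levels. The algorithm therefore makes $\mathcal O(n^3)$ value queries and runs in polynomial time, including its membership queries.

WSL is an explore-then-commit version of Algorithm 1. Let $r=\lceil T^{2/3}\rceil$ and $\mathrm{rad}=\sqrt{(n+\ln T)/r}$. When Algorithm 1 first queries a set $S$, WSL plays it $r$ times, computes the empirical mean $\bar f(S)$, and stores the answer
$$g(S)=\bar f(S)+2\,\mathrm{rad}\,|S|(n-|S|). \tag{3}$$
It plays the output of Algorithm 1 in all remaining rounds. The concave term in (3) is a standard way to restore submodularity after small errors (see, e.g., Chierichetti et al., 2022).

## 4 Regret Analysis

We first analyze WSL, then prove the adversarial lower bound, and finally remove the limit on queries. In each part, the lemmas precede the theorem they support.

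### 4.1 Stochastic Setting

Fix any instance and any nonnegative submodular $g$. With $R$ a uniform transversal, define
$$v=\max_{A\subseteq N,\,|A|\le s}g(A),\qquad \mu=\mathbb E\max_{A\subseteq R}g(A),\qquad z=\max_{A\subseteq X}g(A).$$

We use two elementary observations. First, for weights of the form (2) along any ordered set, adding the arms of $A_w$ in that order gives
$$g(A_w)\ge g(\emptyset)+w(A). \tag{4}$$
Second, let $w$ be any nonnegative vector with threshold sets $U_\theta$. Let $C$ consist of the $s$ heaviest arms of $A$, or all of $A$ if $|A|<s$. Then
$$w(A\setminus C)=\int_0^\infty(|U_\theta\cap A|-s)^+\,d\theta. \tag{5}$$

**Lemma 1.** If a trial with block $B$ finds no witness, then $g(B_w)\ge(g(P')-v)/4$.

*Proof.* Let $C$ consist of the $s$ heaviest arms of $P'$. No threshold set satisfies (1), so (5) gives
$$w(B)=\int_0^\infty|U_\theta\cap B|\,d\theta\ge\frac14\int_0^\infty(|U_\theta|-s)^+d\theta=\frac{w(P')-w(C)}4.$$
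Telescoping gives $w(P')\ge g(P')-g(\emptyset)$, and (4) gives $w(C)\le v-g(\emptyset)$. Applying (4) to $B$ finishes the proof. ∎

**Lemma 2.** Suppose $\mu>16v$. With probability at least $3/4$, every tested level has a trial with $g(P')\ge\mu/8$.

*Proof.* Consider one trial. Since $\sigma_\ell$ is a bijection, the shift $\Delta$ is uniform given the block. In each row of the probe, select the block's arm with probability $1/m$ and the other arm otherwise. This produces a uniform transversal inside the probe. By (F1), $\mathbb E\,g(P')\ge\mu/4$.

The set $P'$ splits into $2K$ sets of size at most $s$, so $g(P')\le2Kv<K\mu/8$. Hence
$$\frac\mu4\le\frac\mu8+\frac{K\mu}8\,\mathbb P\big(g(P')\ge\mu/8\big),$$
and the probability on the right is at least $1/K$. All $b=Ks$ trials at a level fall short with probability at most $e^{-s}$, conditional on the past. Finally, $(2\lambda+2)e^{-s}\le1/4$. ∎

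**Lemma 3.** If Step 2 obtains $X$ with probability at most $1/4$, then $z\le2v+8K\mu$.

*Proof.* Write $R=\{e_1,\dots,e_b\}$ in row order, and let $\{e'_1,\dots,e'_b\}$ be an independent copy. By submodularity and (4),
$$\frac{\mathbb E\,a(N)}m=\sum_i\mathbb E\,g(e'_i\mid R)^+\le\sum_i\mathbb E\,g(e_i\mid\{e_1,\dots,e_{i-1}\})^+\le\mu. \tag{6}$$

Let $A\subseteq X$ attain $z$, and let $C$ consist of its $s$ heaviest arms under $a$. Let $F$ be the event that all calls in Step 2 fail. On $F$, every threshold set of $a$ satisfies
$$(|U_\theta\cap A|-s)^+\le2K|U_\theta|/m.$$
By (5), $a(A\setminus C)\le2Ka(N)/m$. Thus, on $F$,
$$g(A\cup R)\le g(C\cup R)+a(A\setminus C)\le v+g(R)+\frac{2Ka(N)}m. \tag{7}$$

Conditional on $F$, each arm belongs to $R$ with probability at most $4/(3m)\le1/2$. By (F2), the left side of (7) has conditional mean at least $z/2$. The terms on the right are nonnegative and $\mathbb P(F)\ge3/4$. Using (6), we obtain
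$$z/2\le v+\tfrac43(1+2K)\mu\le v+4K\mu.\qquad∎$$

**Corollary 1.** For every $\mathcal I\in\mathfrak C(K,\lambda)$ and every nonnegative submodular $g$, Algorithm 1 has expected approximation ratio at least $1/(2^{11}K)$.

*Proof.* Let $V$ be the expected value of the output. By (F3), $v\le eV$. A subset of a block splits into $K$ sets of size at most $s$, so its value is at most $eKV$. A feasible subset of $Z$ splits into two sets of size at most $\kappa-1$, so its value is at most $2eV$. It remains to bound $z$. Let $E$ be the event that the algorithm obtains $X$.

**Case 1** ($\mathbb P(E)\ge1/4$): Step 5 and (F1) give $z\le16V$.

**Case 2** ($\mathbb P(E)<1/4$ and $\mu\le16v$): Lemma 3 gives $z\le130Kv\le354KV$.

**Case 3** ($\mathbb P(E)<1/4$ and $\mu>16v$): With probability at least $1/2$, the event of Lemma 2 holds and $E$ does not. In that event, $hi\le L$, and level $hi$ was tested without finding a witness. By Lemma 1, some candidate has value at least $(\mu/8-v)/4\ge\mu/64$. Hence $\mu\le128V$, and Lemma 3 gives $z\le2eV+1024KV\le2^{11}KV$. ∎

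**Theorem 1.** Let $\alpha=1/(2^{11}K)$. For every $\mathcal I\in\mathfrak C(K,\lambda)$ and every $[0,1]$-valued stochastic reward that is submodular in expectation, WSL satisfies
$$\mathcal R_\alpha(T)=\mathcal O\big(n^3T^{2/3}+n^2T^{2/3}\sqrt{\ln T}\big)$$
under full-bandit feedback. It makes $\mathrm{poly}(n)$ membership queries in total.

*Proof.* For the analysis, draw $r$ observations of every set in advance, so that (3) defines $g$ on all of $2^\Omega$. Let the clean event be that $|\bar f(S)-f(S)|\le\mathrm{rad}$ for every $S$. By Hoeffding's inequality, it fails with probability at most $2^{n+1}e^{-2n}T^{-2}\le1/T$.

On the clean event, every second difference $\bar f(e\mid S\cup\{e'\})-\bar f(e\mid S)$, for distinct $e,e'\notin S$, is at most $4\,\mathrm{rad}$. The corresponding second difference of the concave term in (3) equals $-4\,\mathrm{rad}$. Thus $g$ is nonnegative and submodular. Moreover, $|g-f|\le n^2\mathrm{rad}$.

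By Corollary 1, the output then has expected $f$-value at least $\alpha\max_{A\in\mathcal I}f(A)-2n^2\mathrm{rad}$. Exploration takes $\mathcal O(n^3r)$ rounds. The regret is therefore at most $\mathcal O(n^3r)+2n^2T\,\mathrm{rad}+1$. ∎

### 4.2 Adversarial Setting

Draw all parts of the instance independently. The blocks are uniform transversals, the bijections are uniform, and $X$ contains each arm of $N$ independently with probability $K/m$.

For $J\subseteq[L]\times[M]$, let $B_J$ be the union of the blocks indexed by $J$. Put $D=K^2s/2$. Call the instance *regular* if
$$|B_J|\ge(b-s/2)|J|\quad\text{whenever }|J|\le2K^2, \tag{8}$$
$$|X\setminus B_J|\ge D\quad\text{whenever }|J|\le K^2. \tag{9}$$
The instance is regular with probability at least $1-1/\Lambda$; see Lemma 7 in Appendix A.

For $S\subseteq\Omega$ and $q\le L$, define
$$\Gamma(S,J)=|(S\cap N)\cup B_J|-(b-s)|J|,$$
$$\rho_q(S)=\min\Big\{D,\ \min_{J\subseteq[q]\times[M],\ |J|\le K^2}\Gamma(S,J)\Big\}.$$
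This is a truncated matroid construction of Balcan and Harvey (2018). We verify the properties we need.

**Lemma 4.** For every instance, $\rho_q(S)\le s$ if $|S\cap N|\le s$ or $S$ lies in a block of level at most $q$. For a regular instance, $\rho_q$ is a matroid rank function with $\rho_q(X)=D$.

*Proof.* For the first claim, take $J$ to be empty or to consist of the index of the block.

For a regular instance, (8) gives, whenever $|J|\le2K^2$,
$$\Gamma(S,J)\ge|(S\cap N)\setminus B_J|+s|J|/2. \tag{10}$$
Thus $0\le\rho_q(S)\le|S|$, and (9) gives $\rho_q(X)=D$. The function is integer-valued and monotone, so only submodularity remains.

Consider sets $S$ and $S'$. If either has value $D$, monotonicity and the cap give $\rho_q(S\cup S')+\rho_q(S\cap S')\le\rho_q(S)+\rho_q(S')$. Otherwise, let $J$ and $J'$ attain their values. As a function of the pair $(S,J)$, $\Gamma$ is a coverage function minus a modular function. Therefore
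$$\rho_q(S)+\rho_q(S')\ge\Gamma(S\cup S',J\cup J')+\Gamma(S\cap S',J\cap J').$$
The second term is at least $\rho_q(S\cap S')$. If $|J\cup J'|\le K^2$, the first is at least $\rho_q(S\cup S')$ by definition. Otherwise, (10) shows that it is at least $D\ge\rho_q(S\cup S')$. ∎

For $t\le\Lambda$, the adversary uses
$$f_t=(\rho_{t\Lambda})^+/D.$$
The positive part has no effect on regular instances. Each round devalues $\Lambda$ further levels, while $X$ keeps value one. The next lemma shows that the agent cannot get ahead of this schedule.

**Lemma 5.** Let $T\le\Lambda$. Consider any full-information agent that makes fewer than $\Lambda$ membership queries per round. With probability at least $1-2/\Lambda$ over the instance and the agent's coins, every feasible set it plays satisfies $f_t(S_t)\le2/K^2$.

*Proof.* A set meeting both $N$ and $Z$ is infeasible, and a membership query inside $Z$ can be answered with one call. We may therefore strengthen the agent by giving it exactly $\Lambda$ *requests* per round. Each request is a call or a membership query for a subset of $N$. If $S_t\subseteq N$, the last request of round $t$ is the membership query for $S_t$.

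Number the requests $q=1,\dots,T\Lambda$, and note that $T\Lambda<L$. At request $q$, call the levels $\ell\ge q$ *hidden*. Call the request *lucky* if it is one of the following:

- a membership query for a set of more than $s$ arms contained in $X$ or in a block of a hidden level;
- an Open call with a valid witness at a hidden level;
- a successful Reveal call.

If no request is lucky, every feasible $S_t$ either has at most $s$ arms in $N$ or lies in a block of level below $t\Lambda$. Lemma 4 then gives $f_t(S_t)\le s/D=2/K^2$.

Consider a modified run. Membership queries ignore $X$ and the hidden levels, Open always fails at hidden levels, and Reveal always fails. The two runs agree until the first lucky request, so it suffices to bound its probability in the modified run.

In that run, Probe is the only request whose answer at step $q$ can depend on levels above $q$. No answer depends on $X$. The function $f_t$ is shown after request $t\Lambda$ and depends only on levels at most $t\Lambda$.

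Sample the bijections lazily. When a Probe or Open call names a new pair $(\ell,h)$ with $\ell$ hidden, draw $(j,\Delta)$ uniformly from $H$. If the index $j$ was already drawn at that level, declare a collision and stop. Until a collision, this agrees with sampling without replacement. Each request causes a collision with probability at most $\Lambda^2/M=\Lambda^{-3}$. After checking whether request $q$ is lucky, complete $\sigma_q$ at random and disclose all of level $q$.

Now condition on the agent's coins, the levels below $q$, and the indices and probes of all pairs named so far, including any named by request $q$. These data determine request $q$. If there has been no collision, then:

- $X$ retains its original distribution;
- each unprobed block of a hidden level is a uniform transversal;
- each probed block of a hidden level is uniform among the $2^b$ transversals inside its probe.

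The last statement holds because the block has only one probe, and each of those transversals produces that probe for exactly one shift.

Consequently, a set of more than $s$ arms lies in a given hidden block, or in $X$, with probability at most $2^{-s}$. A membership query is therefore lucky with probability at most $(LM+1)2^{-s}$.

For an Open call at a hidden level, only nonempty $U$ inside the probe can succeed. Then $|U\cap B(\ell,h)|$ has mean $|U|/2$ and is a constant plus at most $|U|$ independent fair bits. By Hoeffding's inequality, (1) has probability at most
$$\exp\!\left(-\frac{(|U|+s)^2}{8|U|}\right)\le e^{-s/2}.$$

For a Reveal call, $\mathbb E\,e^{|U\cap X|}\le e^{2K|U|/m}$. By Markov's inequality, it succeeds with probability at most $e^{-s}$.

Since $s=100\lambda$ and $LM=2\Lambda^7$, each of these three bounds is at most $\Lambda^{-3}$. Over at most $\Lambda^2$ requests, a collision or lucky request occurs with probability at most $2/\Lambda$. ∎

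**Theorem 2.** Let $T\le2^\lambda$. Consider any randomized full-information agent with unlimited computation that makes fewer than $2^\lambda$ membership queries per round. There exist $\mathcal I\in\mathfrak C(K,\lambda)$ and a fixed sequence of scaled matroid rank functions $f_1,\dots,f_T:2^\Omega\to[0,1]$ such that
$$\max_{A\in\mathcal I}\sum_{t=1}^Tf_t(A)=T,\qquad\mathbb E\sum_{t=1}^Tu_{f_t}(S_t)\le\frac{3T}{K^2}.$$
In particular, $\mathcal R_\beta(T)\ge(\beta-3/K^2)T$ for every $\beta$.

*Proof.* By Lemma 5, the expected reward over the random instance is at most $T(2/K^2+2/\Lambda)$. Rewards are nonnegative and $\Lambda\ge4K^2\ge16$. Conditional on regularity, the expected reward is therefore at most
$$\frac{T(2/K^2+2/\Lambda)}{1-1/\Lambda}\le\frac{3T}{K^2}.$$
Fix a regular instance for which this bound holds. By Lemma 4, its rewards have the required form, and the feasible set $X$ earns one in every round. ∎

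**Corollary 2.** On $\mathfrak C(K,\lambda)$, the ratio $\alpha=1/(2^{11}K)$ is attainable offline and with stochastic full-bandit feedback in polynomial time. Moreover:

1. For fixed $K$, an adversarial ratio above $3/K^2=\Theta(\alpha^2)$ requires $2^{\Omega(n)}$ rounds or membership queries.
2. For $K\ge8$ and $\lambda=\lceil(\log_2K)^2\rceil$, we have $\alpha=n^{-1/4-o(1)}$. Any agent with polynomially many rounds and queries has adversarial ratio at most $n^{-1/2+o(1)}$.

*Proof.* Apply Corollary 1 and Theorems 1 and 2 with $n=8000\lambda K^4$. In the second case, $n=\Theta(K^4\log^2K)$ and $2^\lambda=n^{\Theta(\log n)}$. ∎

**Remark 1.** Suppose a reduction has the membership oracle and may run the offline algorithm polynomially many times per round. It may choose the algorithm's coins, answer its value queries arbitrarily, and rewind it. Combined with Algorithm 1, it is still an agent making polynomially many membership queries per round. Corollary 2 therefore applies to every such reduction.

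**Remark 2.** The order of the rewards is essential. If each round draws a function uniformly from the same list $f_1,\dots,f_T$, the environment is stochastic and Theorem 1 applies.

### 4.3 Unlimited Computation

Let $\mathcal I$ now be any known family with at least two members. Let $\mathcal F$ be any closed convex class of functions $2^\Omega\to[0,1]$, such as all submodular functions or all monotone submodular functions with this range.

Suppose that a stochastic agent $\mathcal A$ has $\alpha$-regret at most $R_0$ at some horizon $T_0$, for every $f\in\mathcal F$ with Bernoulli observations. Any observation in $[0,1]$ can be rounded randomly to a Bernoulli variable with the same mean, so we assume Bernoulli observations throughout.

The adversarial agent maintains a distribution $\pi$ over comparators in $\mathcal I$. A *move* is a set $S$ together with two fully supported distributions $\pi'_0,\pi'_1$ on $\mathcal I$. The agent plays $S$, observes $y$, and replaces $\pi$ by $\pi'_y$.

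**Lemma 6.** For every fully supported $\pi$ and all $\gamma,\delta>0$, there is a finitely supported random move such that, for all $A\in\mathcal I$ and $f\in\mathcal F$,
$$\mathbb E\left[\alpha f(A)-u_f(S)-\gamma\ln\frac{\pi'_y(A)}{\pi(A)}\right]\le\frac{R_0}{T_0}+\frac{2T_0}\gamma+\delta, \tag{11}$$
where $y\sim\mathrm{Ber}(f(S))$.

*Proof.* Consider a distribution of $(A,f)$. Let $\nu$ be the law of $A$, and put $f_A=\mathbb E[f\mid A]\in\mathcal F$. For a fixed move, the expected payoff in (11) is linear in the vector $(\nu(A),\nu(A)f_A)_{A\in\mathcal I}$. These vectors form a compact convex set in finite dimension. By the minimax theorem, it suffices to answer each such distribution with payoff arbitrarily close to, or below, $R_0/T_0+2T_0/\gamma$.

Let $\tilde f=\sum_A\nu(A)f_A$. Let $\mathsf Q$ and $\mathsf P_A$ be the laws of the $T_0$-round transcript of $\mathcal A$ under $\tilde f$ and $f_A$, respectively. Independently of $(A,f)$, draw $S$ as the action in a uniformly random round under $\mathsf Q$.

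Take $\pi'_y$ to be the posterior of $A$ given $(S,y)$. Mixing it with an arbitrarily small multiple of the uniform distribution gives full support at arbitrarily small cost. Write $\mathrm{kl}$ for Bernoulli relative entropy, and put $I=\mathbb E\,\mathrm{kl}(f_A(S),\tilde f(S))$. The posterior satisfies
$$\mathbb E\ln\frac{\pi'_y(A)}{\pi(A)}=I+\mathrm{KL}(\nu\,\|\,\pi)\ge I. \tag{12}$$

The average reward along a transcript lies in $[0,1]$. For each $A$, the guarantee of $\mathcal A$ under $f_A$ therefore gives
$$\alpha f_A(A)-\mathbb E_S\,u_{f_A}(S)\le R_0/T_0+\mathrm{TV}(\mathsf Q,\mathsf P_A).$$
By Lemma 8 in Appendix A and Jensen's inequality,
$$\mathbb E_A\,\mathrm{TV}(\mathsf Q,\mathsf P_A)\le\sqrt{8T_0I}\le\gamma I+2T_0/\gamma.$$
Combining these bounds with (12) proves the claim. ∎

**Theorem 3.** Under the assumptions of this subsection, for every horizon $T$ there is a full-bandit agent such that, for every sequence $f_1,\dots,f_T\in\mathcal F$,
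$$\mathcal R_\alpha(T)\le\frac{T}{T_0}R_0+3\sqrt{T_0T\ln|\mathcal I|}.$$

*Proof.* Start from the uniform distribution on $\mathcal I$, and apply Lemma 6 in each round. Fix a comparator $A$ and sum (11) over the rounds. The logarithms telescope to at most $\ln|\mathcal I|$, so
$$\mathcal R_\alpha(T)\le\frac{TR_0}{T_0}+\frac{2T_0T}{\gamma}+\gamma\ln|\mathcal I|+\delta T.$$
Choose $\gamma=\sqrt{2T_0T/\ln|\mathcal I|}$ and $\delta$ sufficiently small. ∎

**Remark 3.** Since $\ln|\mathcal I|\le n$, a stochastic bound $\mathrm{poly}(n)\,T^{2/3}$ gives an adversarial bound $\mathrm{poly}(n)\,T^{4/5}$ at the same ratio, by taking $T_0=\lceil T^{3/5}\rceil$. In particular, an agent that knows a constraint in $\mathfrak C(K,\lambda)$ attains the ratio of Theorem 1 against an adversary. The limit on membership queries in Theorem 2 cannot be removed.

## 5 Conclusion

Offline guarantees for submodular maximization need not extend efficiently to adversarial rewards. On the constraints constructed here, an agent with stochastic full-bandit feedback attains a polynomially better ratio than any efficient agent facing an adversary with full information. With unlimited computation and access to the constraint, every stochastic ratio is also attainable against an adversary.

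Two questions remain open. First, the ratio in our construction is squared, and we do not know whether a constant offline ratio can coexist with a vanishing adversarial ratio. Second, WSL samples infeasible probes. Whether a separation holds when the stochastic agent may play only feasible sets is unresolved.

## A Additional Lemmas and Proofs

### A.1 Probability of a Regular Instance

**Lemma 7.** The random instance satisfies (8) and (9) with probability at least $1-1/\Lambda$.

*Proof.* Fix $J$ with $1\le|J|=k\le2K^2$, and expose the $kb$ arms of its blocks one at a time. Each repeats an earlier arm with conditional probability at most $2K^2/m=1/(8K)$. The number of repeats $Y=kb-|B_J|$ therefore satisfies
$$\mathbb E\,e^Y\le e^{2kb/(8K)}=e^{ks/4}.$$
Thus $\mathbb P(Y>ks/2)\le e^{-ks/4}\le\Lambda^{-25k}$. There are at most $(2\Lambda^7)^k$ such sets $J$. Hence (8) fails with probability at most $\sum_{k\ge1}(2\Lambda^{-18})^k\le4\Lambda^{-18}$.

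Next, fix the blocks and a set $J$ with $|J|\le K^2$. The variable $Y'=|X\setminus B_J|$ is binomial with mean at least $b(m-K^2)K/m\ge\frac{31}{32}K^2s$. Therefore
$$\mathbb P(Y'<D)\le e^D\,\mathbb E\,e^{-Y'}\le\exp\!\left(K^2s\Big[\tfrac12-\tfrac{31}{32}(1-e^{-1})\Big]\right)\le e^{-K^2s/10}\le\Lambda^{-10K^2}.$$
There are at most $(LM+1)^{K^2}\le(3\Lambda^7)^{K^2}$ such sets $J$, so (9) fails with probability at most $3\Lambda^{-3}$. Since $\Lambda\ge16$, the two failure probabilities sum to at most $1/\Lambda$. ∎

### A.2 Change of Measure

The next lemma is a form of the standard subadditivity of squared Hellinger distance. We include a proof for completeness.

**Lemma 8.** Let $\mathsf P$ and $\mathsf Q$ be the laws of an agent's $T_0$-round transcript under Bernoulli observations with means $f$ and $\tilde f$, respectively. Then
$$\mathrm{TV}(\mathsf Q,\mathsf P)^2\le8\,\mathbb E_{\mathsf Q}\sum_{t=1}^{T_0}\mathrm{kl}(f(S_t),\tilde f(S_t)).$$

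*Proof.* All expectations are under $\mathsf Q$. Put
$$d_t=1-\sqrt{f(S_t)\tilde f(S_t)}-\sqrt{(1-f(S_t))(1-\tilde f(S_t))},\qquad\Sigma=\mathbb E\sum_td_t.$$
Jensen's inequality gives $\mathrm{kl}(f(S_t),\tilde f(S_t))\ge-2\ln(1-d_t)\ge2d_t$. It thus suffices to show that $\mathrm{TV}(\mathsf Q,\mathsf P)\le4\sqrt\Sigma$.

Let $W_t$ be the square root of the likelihood ratio $\mathsf P/\mathsf Q$ for the first $t$ rounds, with $W_0=1$. Then $W_t^2$ is a supermartingale. Given the past and $S_t$, the mean of $W_t$ is $W_{t-1}(1-d_t)$.

Let $\tau$ be the first time at which $W_t>2$, or $T_0$ if there is no such time. Then $\mathbb E\,W_\tau^2\le1$ and
$$\mathbb E\,W_\tau=1-\mathbb E\sum_{t\le\tau}W_{t-1}d_t\ge1-2\Sigma.$$
It follows that $\mathbb E(W_\tau-1)^2\le4\Sigma$.

Finally, $(1-W_{T_0}^2)^+\le2|W_\tau-1|$ holds both when $\tau=T_0$ and when $W_\tau>2$. Hence
$$\mathrm{TV}(\mathsf Q,\mathsf P)=\mathbb E(1-W_{T_0}^2)^+\le2\,\mathbb E|W_\tau-1|\le4\sqrt\Sigma.\qquad∎$$
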